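# Limits of Lipschitz stability for irreversible evolution systems, with a nonuniqueness example in elasticity at small strains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate-independent systems with a quadratic, jointly uniformly convex stored energy and an internal variable subject to $z\ge0$ and $\dot z\le0$ are considered. Adam, Outrata and Roubíček proved that the response of a full discretization is locally Lipschitz in the parameters. We show that this cannot be made uniform in the discretization, however small the coupling constant $\rho>0$ is. With $K$ time steps and $M$ internal variables, the worst Lipschitz constant is exponential in $\min\{K,M\}$. For unrestricted $M$, its growth rate per step is $\exp(-\Theta(1/\rho))$ as $\rho\to0$. In the continuous problem, uniqueness itself fails. For a homogeneous linearly elastic body undergoing an irreversible phase transformation, without gradient term or viscosity, we construct $C^\infty$ loads with two different $C^\infty$ responses. The hardening may be arbitrarily large. The transformation strain must satisfy a nondegeneracy condition, which for isotropic bodies excludes only pure dilatations.

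**Keywords:** rate-independent systems, identification, fractional-step discretization, Lipschitz stability, nonuniqueness, singular integrals.

**AMS Classification:** 35A02, 42B20, 49J40, 49K40, 74C05.

## 1 Introduction

Quasistatic processes in solids are often described by a displacement $u$ and an internal variable $z$ satisfying
$$\partial_u\mathscr E(t,u,z)\ni0,\qquad \partial_{\dot z}\mathscr R(\pi;\dot z)+\partial_z\mathscr E(t,u,z)\ni0. \tag{1}$$
Here $\mathscr E$ is the stored energy, $\mathscr R$ is the dissipation potential, and $\pi$ is a parameter to be identified. In delamination, damage or one-way phase transformations, $z$ measures something that is consumed and can run out. Then $\mathscr R$ contains the constraint $\dot z\le0$ and $\mathscr E$ the constraint $z\ge0$. After time discretization, these combine into $0\le z^k\le z^{k-1}$.

Adam, Outrata and Roubíček [1, Corollary 4.4] proved that the fully discrete solution map is locally Lipschitz in spite of this moving constraint. Their optimality conditions and numerical method rest on this fact. The discretization is fixed in [1]. For the passage to the limit, [1, Remark 2.1] names jointly uniformly convex energies as a case with a unique response depending continuously on $\pi$.

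For sufficiently smooth uniformly convex energies, uniqueness is indeed a theorem of Mielke and Theil [10], cf. also [9]. That theorem does not cover the constraint $z\ge0$, and nonsmooth energies are a recognized obstacle in this theory. Nonuniqueness is known for other mechanisms: Coulomb friction with a small coefficient [2], state-dependent constraints of insufficient regularity [4], and softening [5]. The loss of Lipschitz continuity caused by an irregular yield surface is studied in [6]. We know of no earlier example, and no quantitative lower bound, for a quadratic uniformly convex energy with only the two constraints above.

Our aim is to determine how far the stability result of [1] extends in this favourable case. Let $\Lambda(\rho,K,M)$ be the worst Lipschitz constant for the quadratic systems of Section 2 with coupling at most $\rho\in(0,1)$, $K$ time steps and $M$ internal variables. We prove
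$$\tfrac14\exp\big(e^{-38/\rho}\min\{K,M\}\big)\le\Lambda(\rho,K,M)\le\min\Big\{4\exp\big(3e^{-1/(5\rho)}K\big),\ \frac{M+2}{(1-\rho)^{(M+3)/2}}\Big\}. \tag{2}$$
Without the constraint $z\ge0$, there is a bound independent of $K$ and $M$.

The lower bound in (2) uses specially designed matrices. Our second result is that linear elasticity produces the same instability. For a local phase-transformation model with linear hardening and a nondegenerate transformation strain, we obtain two smooth responses to the same smooth data. Hence the statement in [1, Remark 2.1] needs a hypothesis beyond uniform convexity.

Several tools are borrowed. The logarithmic growth of the truncated Hilbert matrix is classical, cf. [7], and Oswald [11] used it for relaxation methods. Lemma 3.2 is the Rademacher–Menshov argument in its variational form, cf. [8]. Turning a Fourier multiplier into a martingale transform by separated oscillations goes back to Bourgain [3]. Loading events that accumulate backwards in time also underlie Ballard's example [2].

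Section 2 introduces the discrete problem and Section 3 collects two auxiliary estimates. We prove (2) in Section 4. In Section 5 we formulate the mechanical model and construct a mechanism that amplifies perturbations. Section 6 derives the examples from it.

## 2 Discretization of the evolution system

Let $U$ be a Hilbert space, let $Z$ be $\mathbb R^M$ or $L^2(\Omega)$, and let $\Gamma:U\to Z$ be linear with $\|\Gamma\|^2\le\rho<1$. We consider (1) with
$$\begin{aligned}\mathscr E(t,u,z)&=\tfrac12|u|^2-\langle\Gamma u,z\rangle+\tfrac12|z|^2-\langle f(t),z\rangle&&\text{if }z\ge0,\\ \mathscr R(\pi;\dot z)&=-\langle\pi,\dot z\rangle&&\text{if }\dot z\le0,\end{aligned} \tag{3}$$
both being $+\infty$ otherwise. The Hessian of the quadratic part has its spectrum in $[1-\sqrt\rho,1+\sqrt\rho]$. The parameter $\pi$ is a distributed activation threshold, like the fracture toughness in [1]. Only $f+\pi$ enters the evolution, so no sign restriction on $\pi$ is needed.

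The scheme of [1] minimizes first in $u$ and then in $z$. With $G:=\Gamma\Gamma^*$ and $f^k$ the load at the $k$-th time level, it gives $u^k=\Gamma^*z^{k-1}$ and
$$z^k=\operatorname{proj}_{[0,z^{k-1}]}\big(Gz^{k-1}+f^k+\pi\big),\qquad k=1,\dots,K. \tag{4}$$
The projection acts componentwise. For $Z=\mathbb R^M$ and finite-dimensional $U$, assumptions (A1)–(A4) of [1] hold, and every symmetric matrix with $0\le G\le\rho I$ occurs.

We define $\Lambda(\rho,K,M)$ as the supremum of the Euclidean Lipschitz constants of $\pi\mapsto z^K$ over all such $G$, all $z^0\ge0$ and all $f^1,\dots,f^K\in\mathbb R^M$.

**Remark 2.1** (Regularity of the data). Multiplying $z^0$, $f$ and $\pi$ by a positive number does not change the Lipschitz constant. Thus $\Lambda$ stays the same if one requires $z^0\le1$ and bounds $f$ together with finitely many of its time derivatives.

## 3 Notation and two auxiliary estimates

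Let $|p|\le1$. A *linearized trajectory* is a sequence $\delta^0=0,\delta^1,\dots,\delta^K$ in $\mathbb R^M$ such that, for some indices $k_i\in\{1,\dots,K,\infty\}$,
$$\delta_i^k\in\big\{\delta_i^{k-1},\,(G\delta^{k-1}+p)_i\big\}\ \text{ for }1\le k<k_i,\qquad \delta_i^k=0\ \text{ for }k\ge k_i. \tag{5}$$

**Lemma 3.1.** *The Lipschitz constant of $\pi\mapsto z^K$ is at most the supremum of $|\delta^K|$ over all linearized trajectories.*

*Proof.* Given $\pi$, let $k_i$ be the first $k\ge1$ with $z_i^k=0$. From then on, this component vanishes. Before then, it equals either $z_i^{k-1}$ or $(Gz^{k-1}+f^k+\pi)_i$. There are finitely many such patterns, and each defines an affine function of $\pi$ whose linear part is given by (5). The map $\pi\mapsto z^K$ is a continuous selection of these functions. On every segment it is therefore piecewise affine, with slopes bounded as claimed. ∎

Let $n\ge2$ and $q=2^n-2$. For a real sequence $y=(y^0,\dots,y^q)$, put $y^{-1}=y^{q+1}=0$ and define a norm by
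$$\|y\|_V^2:=\max\Big\{\sum_j|y^{l_{j+1}}-y^{l_j}|^2\ \Big|\ -1\le l_0<l_1<\dots\le q+1\Big\}.$$
For a sequence in $\mathbb R^M$, put $|||y|||^2:=\sum_i\|y_i\|_V^2$. Note that $\sqrt2\,|y^k|\le|||y|||$ for every $k$.

**Lemma 3.2.** *The sequence $Gy:=(Gy^k)_k$ satisfies $|||Gy|||\le\sqrt2\,n\rho\,|||y|||$.*

*Proof.* For a real sequence, let $\|y\|_D^2$ be the sum of its squared increments over the dyadic subintervals of $[-1,q+1]$ of lengths $1,2,\dots,2^{n-1}$. Each length gives one partition, so $\|y\|_D^2\le n\|y\|_V^2$.

Every interval with integer endpoints splits into dyadic ones, at most two of each length. The Cauchy–Schwarz inequality thus gives $\|y\|_V^2\le2n\|y\|_D^2$.

Finally, $G$ acts on each vector increment separately, whence $\sum_i\|(Gy)_i\|_D^2\le\rho^2\sum_i\|y_i\|_D^2$. The three inequalities yield the claim. ∎

## 4 Evaluation of the worst Lipschitz constant

We start with an upper bound independent of the dimension.

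**Lemma 4.1.** $\Lambda(\rho,K,M)\le4\exp\big(3e^{-1/(5\rho)}K\big)$.

*Proof.* Let $\delta$ satisfy (5). Then $|\delta^k|\le2|\delta^{k-1}|+1$, so $|\delta^K|\le2^K$. This suffices for $\rho>1/6$, because $3e^{-6/5}>\ln2$.

For $\rho\le1/6$, take $n=\lfloor1/(3\rho)\rfloor$ and $q=2^n-2$. Split the trajectory into blocks of $q$ steps, extending the last block constantly. Renumber one block as $\delta^0,\dots,\delta^q$, and put $g^k=G\delta^k+p$.

By (5), each component $\delta_i$ is a sum of two sequences. The first is $(\delta_i^0,\dots,\delta_i^0,0,\dots,0)$ and has norm $\sqrt2|\delta_i^0|$. The second consists of zeros, then values $g_i^l$ with nondecreasing indices $l$, and then zeros, where some parts may be empty. Its norm is at most $\|g_i\|_V$. Since $\sqrt2n\rho\le\frac12$, Lemma 3.2 gives
$$|||\delta|||\le\sqrt2\,(|\delta^0|+1)+\tfrac12|||\delta|||.$$
Hence $|\delta^q|\le2|\delta^0|+2$. Iterating over the $\lceil K/q\rceil$ blocks, we obtain $|\delta^K|\le4\cdot2^{K/q}$. It remains to note that $q\ge\frac142^{1/(3\rho)}\ge\frac14e^{1/(5\rho)}$ and $4\ln2<3$. ∎

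The next bound is independent of the number of steps.

**Lemma 4.2.** $\Lambda(\rho,K,M)\le(M+2)(1-\rho)^{-(M+3)/2}$.

*Proof.* Put $B=I-G$, $|y|_B^2=\langle By,y\rangle$ and $\theta=(1-\rho)^{-1/2}$, so that $|y|_B\le|y|\le\theta|y|_B$. Let $s=B^{-1}p$ and $y^k=\delta^k-s$. Step $k$ of (5) reads
$$y^k=(I-D)(I-PB)y^{k-1}-Ds,$$
where $P$ is a coordinate projection and $D$ projects onto the components with $k_i=k$. Since $B\le I$,
$$|(I-PB)y|_B^2=|y|_B^2-2|PBy|^2+|PBy|_B^2\le|y|_B^2.$$
Thus $|y^k|_B\le|y^{k-1}|_B$ when $D=0$. There are at most $M$ other steps, and in these $|y^k|_B\le\theta|y^{k-1}|_B+|s|$. Therefore $|y^K|_B\le(M+1)\theta^M|s|$. The claim follows from $|\delta^K|\le\theta|y^K|_B+|s|$ and $|s|\le\theta^2$. ∎

For the lower bound, we pass a perturbation through a chain of layers and double it in each of them.

**Proposition 4.3.** *Let $m=\lceil e^{36/\rho}\rceil$ and let $L\ge0$ be an integer. If $K\ge1+Lm$ and $M\ge2m(L+1)$, then $\Lambda(\rho,K,M)\ge2^L$.*

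*Proof.* Arrange $2m(L+1)$ components into layers $0,\dots,L$ of size $2m$. Any remaining components start, and hence stay, at zero. Define
$$W_{ij}=\frac29\cdot\frac1{j-\lceil i/2\rceil+\frac12},\qquad1\le i,j\le2m.$$
By Hilbert's inequality, the matrix $\big((j-s+\frac12)^{-1}\big)_{s,j\in\mathbb Z}$ has norm less than $3.15$. Each row is used twice in $W$, so $\|W\|\le\frac29\sqrt2\cdot3.15<1$. Let $\Sigma$ map layer $l$ to layer $l+1$ by $W$ for $l<L$, all its other blocks being zero. Then
$$G:=\tfrac\rho2I+\tfrac\rho4(\Sigma+\Sigma^\top)\quad\text{satisfies}\quad0\le G\le\rho I.$$

Put $z^0=2^l$ on layer $l$, and let $p$ be the indicator vector of layer $0$. Denote by $z$ and $\tilde z$ the responses to $\pi=0$ and $\pi=p$, and put $\delta=\tilde z-z$. We choose the loads recursively. In each step, there are three options for each component:

- *Keep:* if $f_i^k$ is large enough, both responses stay unchanged.
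- *Clear:* if $-f_i^k$ is large enough, both become zero.
- *Split:* if $f_i^k=-(Gz^{k-1})_i$, then $z_i^k=0$. Moreover, $\tilde z_i^k=\tilde z_i^{k-1}$ provided that $(G\delta^{k-1}+p)_i\ge\tilde z_i^{k-1}$.

Components not mentioned below are kept. In the first step we split layer $0$, which gives $\delta^1=p$.

Suppose that $\delta$ equals $2^l$ on layer $l$ and zero elsewhere, and that the higher layers are untouched. In the $s$-th of the next $m$ steps, split components $2s-1$ and $2s$ of layer $l+1$, and clear component $s$ of layer $l$. For $s=m$, clear all of layer $l$. For the two split components,
$$(G\delta^{k-1})_i=\frac{\rho\,2^l}{18}\sum_{j=s}^{2m}\frac1{j-s+\frac12}\ge\frac{\rho\,2^l}{18}\ln m\ge2^{l+1},$$
as required. After these steps, $\delta$ equals $2^{l+1}$ on layer $l+1$ and zero elsewhere. Consequently $|\delta^K|=2^L|p|$. ∎

We can now summarize these estimates.

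**Theorem 4.4** (Worst Lipschitz constant). *The bounds (2) hold for all $\rho\in(0,1)$ and $K,M\ge1$. In particular, all accumulation points of $K^{-1}\ln\sup_M\Lambda(\rho,K,M)$ as $K\to\infty$ lie in $[e^{-38/\rho},\,3e^{-1/(5\rho)}]$.*

*Proof.* The upper bounds are Lemmas 4.1 and 4.2. Let $n=\min\{K,M\}$. If $n\ge2m$, Proposition 4.3 with $L=\lfloor n/(2m)\rfloor-1$ gives $\Lambda\ge\frac142^{n/(2m)}$. The same holds for $n<2m$, since the choice $G=0$ shows $\Lambda\ge1$. Finally,
$$\frac{\ln2}{2m}\ge\frac{\ln2}4e^{-36/\rho}\ge e^{-38/\rho}.\qquad∎$$

**Remark 4.5** (Role of the state constraint). If $z\ge0$ is dropped from (3), then $D=0$ throughout the proof of Lemma 4.2. The Lipschitz constant is then at most $2(1-\rho)^{-3/2}$ for all $K$ and $M$.

## 5 An irreversible phase transformation and amplification of perturbations

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary. Let $\mathbb C$ be a constant elasticity tensor with the usual symmetries, positive definite on symmetric matrices. The variable $z$ is the volume fraction of the parent phase, and the constant symmetric matrix $e_0$ is the transformation strain. With the small strain $e(u)$, a hardening modulus $H>0$ and a threshold $\alpha>0$, we take
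$$\mathscr E=\int_\Omega\tfrac12\mathbb C(e(u)-ze_0):(e(u)-ze_0)+\tfrac H2z^2-b(t)\cdot u\,dx,\qquad\mathscr R=\int_\Omega\alpha|\dot z|\,dx,$$
subject to $u=w_{\rm D}(t)$ on $\partial\Omega$, $z\ge0$ and $\dot z\le0$. Then (1) becomes
$$\begin{aligned}&\operatorname{div}\sigma+b=0,\qquad\sigma=\mathbb C(e(u)-ze_0),\qquad u|_{\partial\Omega}=w_{\rm D},\\&\sigma:e_0-Hz+\alpha\in\mathrm N_{(-\infty,0]}(\dot z)+\mathrm N_{[0,\infty)}(z),\end{aligned} \tag{6}$$
where $\mathrm N$ denotes the normal cone.

Put $\sigma_0=\mathbb Ce_0$ and $\eta=H+\sigma_0:e_0$. Write $u=v+u_z$. Here $v$ is the elastic response to $(b,w_{\rm D})$ for $z=0$, and $u_z\in H_0^1$ solves $\operatorname{div}(\mathbb Ce(u_z)-z\sigma_0)=0$. After this shift and division by $\eta$, the model has the form (3) with
$$Gz=\frac{\sigma_0:e(u_z)}\eta,\qquad f=\frac{\sigma_0:e(v)}\eta,\qquad\pi=\frac\alpha\eta,\qquad\rho=\frac{\sigma_0:e_0}\eta.$$
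Thus the energy is jointly uniformly convex, and $\rho\to0$ as $H\to\infty$. A smooth $z$ with $z\ge0$ and $\dot z\le0$ solves (6) if its *residual* $r:=Gz+f+\pi-z$ satisfies
$$r\ge0\quad\text{and}\quad r\dot z=0\qquad\text{on }\{z>0\}. \tag{7}$$
Indeed, where $z=0$ (before the final time) we have $\dot z=0$, and the two normal cones add up to $\mathbb R$.

If $e_0\neq0$, every smooth $f$ comes from smooth mechanical loads. To see this, choose $a\in\mathbb R^d$ with $\sigma_0a\ne0$, extend $f$ smoothly with compact support in $x$, and set
$$v(t,x)=\eta\,a\int_{-\infty}^0f(t,x+s\sigma_0a)\,ds,\qquad b=-\operatorname{div}\mathbb Ce(v),\qquad w_{\rm D}=v|_{\partial\Omega}. \tag{8}$$

The analogue of $G$ on $\mathbb R^d$ is the Fourier multiplier $G_0$ with symbol
$$\mu(\xi)=\eta^{-1}\,\sigma_0\xi\cdot\mathbb A(\xi)^{-1}\sigma_0\xi,\qquad\mathbb A(\xi)_{ik}=\sum_{j,l}\mathbb C_{ijkl}\xi_j\xi_l.$$
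This symbol is even, homogeneous of degree zero and smooth away from the origin, and $0\le\mu\le\rho$. From now on we assume

**(N)** $\mu$ is not constant.

**Example 5.1** (Isotropic bodies). For Lamé constants $\lambda_{\rm L},\mu_{\rm L}$ and $|\nu|=1$,
$$\eta\mu(\nu)=\frac{|\sigma_0\nu|^2-(\nu\cdot\sigma_0\nu)^2}{\mu_{\rm L}}+\frac{(\nu\cdot\sigma_0\nu)^2}{\lambda_{\rm L}+2\mu_{\rm L}}.$$
If this is constant, testing with eigenvectors shows that all eigenvalues of $\sigma_0$ have the same modulus. Two nonzero eigenvalues of opposite signs are excluded by testing with the bisector of their eigenvectors, because $\lambda_{\rm L}+\mu_{\rm L}>0$. Hence (N) holds exactly when $e_0$ is not a multiple of the identity.

We will use four standard facts.

**(F1)** $G_0$ commutes with translations and dilations. For $\phi\in C_c^\infty$, the function $G_0\phi$ is smooth and
$$\|\phi\|_*:=\|\phi\|_\infty+\|G_0\phi\|_\infty\le C\|\hat\phi\|_{L^1}.$$

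**(F2)** $G_0$ is a multiple of the identity plus a principal-value convolution with a kernel $\mathcal K\in C^\infty(\mathbb R^d\setminus\{0\})$, homogeneous of degree $-d$; see [12, Chapter III]. By (N), $\mathcal K\not\equiv0$.

**(F3)** Let $\chi$ be bounded and 1-periodic with zero mean, let $|\nu|=1$, and put $\chi_\lambda(x)=\chi(\lambda\nu\cdot x)$. For bounded, compactly supported $v$,
$$\|G_0(v\chi_\lambda)-\mu(\nu)v\chi_\lambda\|_{L^2}\to0\qquad\text{as }\lambda\to\infty.$$
For a single exponential $\chi$, this follows from Plancherel's theorem and dominated convergence. The general case follows by approximation in $L^2(0,1)$, since $\|v\chi_\lambda\|_{L^2}\to\|v\|_{L^2}\|\chi\|_{L^2(0,1)}$.

**(F4)** By elliptic regularity, $G$ is bounded on every $H^n(\Omega)$. Moreover, for a fixed ball $\mathcal B\Subset\Omega$,
$$\|G\phi-G_0\phi\|_{L^\infty(\mathcal B)}\le C\|\phi\|_{L^2}\qquad\text{for }\phi\in C_c^\infty(\mathcal B).$$
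Indeed, the difference of the two displacements solves the homogeneous elasticity system in $\Omega$. Its gradient has $L^2$-norm at most $C\|\phi\|_{L^2}$, so interior estimates apply.

We now describe how the difference of two responses will evolve. Let $Q=(-\frac12,\frac12)^d$. A *bump* is a nonzero $\phi\in C_c^\infty$ with $\phi\ge0$ or $\phi\le0$, and $\operatorname{sgn}\phi=\pm1$ denotes its sign. A *programme* is a finite sequence $0=\delta_0,\delta_1,\dots,\delta_N$ in $C_c^\infty(Q)$ with steps of two kinds:

- *Writing:* $\delta_{n+1}=\delta_n+\phi$, where $\phi$ is a bump whose support is disjoint from those of all bumps written before.
- *Erasing:* $\delta_{n+1}$ lies pointwise between $0$ and $\delta_n$.

These correspond to splitting and clearing in Proposition 4.3. The *output* of the programme is $\delta_N$. The programme has *margin* $\gamma>0$ if every writing step satisfies
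$$\operatorname{sgn}\phi\cdot(1+G_0\delta_n)\ge\|\phi\|_*+\gamma\qquad\text{on }\operatorname{supp}\phi. \tag{9}$$
The constant $1$ represents an external difference of driving forces. The *copy with amplitude* $a\neq0$ in a cube $y+\ell Q$ is the sequence $a\delta_n((\cdot-y)/\ell)$. By (F1), it satisfies (9) with $1$ replaced by $a$ and $\gamma$ by $|a|\gamma$.

We seek programmes with a fixed margin and arbitrarily large output. The first lemma takes over the role of the Hilbert matrix.

**Lemma 5.2.** *Let $Q'=\frac12Q$. For every $A$ there are indicator functions $1_{Q'}=v_0\ge v_1\ge\dots\ge v_n=0$ with $\int_{Q'}\max_k|G_0v_k|\,dx>A$.*

*Proof.* To an ordered measurable partition $(E_1,\dots,E_n)$ of $Q'$, assign $v_k=\sum_{i>k}1_{E_i}$ and
$$X=\sum_k1_{E_k}G_0\big(v_k+\tfrac121_{E_k}\big),\qquad Y=\sum_k1_{E_k}G_01_{E_k}.$$
Since $v_k+\frac121_{E_k}=\frac12(v_{k-1}+v_k)$, we have $|X|\le\max_k|G_0v_k|$. For a Lipschitz function $\Phi:\mathbb R^2\to\mathbb R$, let $I(\Phi)$ be the supremum of $\int_{Q'}\Phi(X,Y)\,dx$ over all ordered partitions. It suffices to prove $I(\Phi_0)=\infty$ for $\Phi_0(X,Y)=|X|$.

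Let $\chi$ be the 1-periodic square wave with values $\pm1$ and zero mean. Replace each $E_k$ by $E_k^-,E_k^+$, in this order, where $E_k^\pm=E_k\cap\{\chi_\lambda=\pm1\}$. On $E_k^\pm$, the new functions are
$$X'=G_0\big(v_k+\tfrac121_{E_k}\mp\tfrac141_{E_k}+\tfrac14\chi_\lambda1_{E_k}\big),\qquad Y'=\tfrac12G_0\big(1_{E_k}\pm\chi_\lambda1_{E_k}\big).$$
With $a=\mu(\nu)$, (F3) gives
$$X'=X+\tfrac14\chi_\lambda(a-Y)+o(1),\qquad Y'=\tfrac12(a+Y)+o(1)\qquad\text{in }L^2(Q').$$
Since $\chi_\lambda\to0$ weakly*, it follows that $I(\Phi)\ge I(T_a\Phi)$, where
$$T_a\Phi(X,Y):=\tfrac12\sum_\pm\Phi\big(X\pm\tfrac14(a-Y),\tfrac12(a+Y)\big)$$
is again Lipschitz.

By (N), we can let $a_1,\dots,a_{2m}$ alternate between two different values of $\mu$. For real $X,Y$, put $Y_0=Y$, $Y_j=\frac12(a_j+Y_{j-1})$ and $c_j=a_j-Y_{j-1}$. With independent uniform signs $\varepsilon_j$, symmetry and Khintchine's inequality give
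$$T_{a_1}\cdots T_{a_{2m}}\Phi_0(X,Y)=\mathbb E\Big|X+\tfrac14\sum_j\varepsilon_jc_j\Big|\ge\frac1{4\sqrt3}\Big(\sum_jc_j^2\Big)^{1/2}.$$
Now $c_{j+1}-\frac12c_j=a_{j+1}-a_j$, so $c_j^2+c_{j+1}^2\ge\frac45(a_1-a_2)^2$. The right-hand side is therefore at least $c\sqrt m$, with $c>0$ independent of $X,Y,m$. Thus $I(\Phi_0)=\infty$. ∎

We need these large values at places where nothing has been written yet.

**Lemma 5.3.** *For every $A$ there are a bump $\phi\ge0$ in $Q$ with $\|\phi\|_*\le\frac12$ and smooth functions $\phi\ge s_0\ge\dots\ge s_n\ge0$ such that*
$$\int_O\max_k|G_0s_k|\,dx>A,\qquad O:=Q\setminus\operatorname{supp}\phi.$$

*Proof.* Fix $\zeta\in C_c^\infty(Q;[0,1])$ equal to $1$ near $\overline{Q'}$. Fix a smooth 1-periodic $\psi$ with values in $[0,1]$, vanishing on $[0,\frac12]$ and with mean $\bar\psi>0$. Put $\phi=c\,\zeta\,\psi(\lambda x_1)$. The Fourier coefficients of $\psi$ are summable, so (F1) gives $\|\phi\|_*\le\frac12$ for some $c>0$ independent of $\lambda$.

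Take the functions $v_k$ from Lemma 5.2 for a number $A'$, and mollify them with the same sufficiently narrow nonnegative kernel. This gives smooth $\zeta\ge\theta_0\ge\dots\ge\theta_n\ge0$ with $\int_{Q'}\max_k|G_0\theta_k|>A'$. Put $s_k=c\,\theta_k\psi(\lambda x_1)$. By (F3), $G_0s_k$ differs from $c\bar\psi G_0\theta_k$ by a function bounded by $c$ plus a term tending to zero in $L^2$.

The set $\{x\in Q'\mid\lambda x_1\in(0,\frac12)+\mathbb Z\}$ lies in $O$, and its indicator tends weakly* to $\frac121_{Q'}$. Hence the lower limit of our integral as $\lambda\to\infty$ is at least $c(\frac12\bar\psi A'-1)$. Choose first $A'$ and then $\lambda$ large. ∎

Bumps written in $O$ create a field of their own, which could cancel the gain. We avoid this by writing pairs of bumps with zero total mass.

**Lemma 5.4.** *There is a programme with margin $\frac12$ whose output $D$ is the sum of a positive and a negative bump with disjoint supports, with $\int D\,dx=0$.*

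*Proof.* Apply Lemma 5.3 with $A=4$. Then $|G_0s_k(x_0)|>4$ for some $k$ and some $x_0\in O$. Since $|G_0\phi|\le\frac12$, one of the functions $s=s_k$ and $s=\phi-s_k$ satisfies $G_0s<-3$ in a ball contained in $O$. In this ball, choose a bump $\varphi\ge0$ with $\|\varphi\|_*=\frac14$ and a translate $\tilde\varphi$ with disjoint support.

Write $\phi$, erase it down to $s$, write $-\varphi$, erase $s$, and write $\tilde\varphi$. In the three writing steps, the left-hand side of (9) is at least $1$, $2$ and $\frac34$, respectively. The output is $D=\tilde\varphi-\varphi$. ∎

**Proposition 5.5.** *For every $A$ there is a programme with margin $\frac18$ whose output $\omega$ satisfies $\omega\ge0$ and $\int\omega\,dx>A$.*

*Proof.* By (F2) and $\int D=0$, we have $|G_0D(x)|\le C|x|^{-d-1}$ for large $|x|$. Fix $L\ge2$, independent of $A$, such that
$$\sum_{y\in L\mathbb Z^d\setminus\{0\}}|G_0D(x-y)|\le\tfrac18\qquad\text{for }x\in Q. \tag{10}$$

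Apply Lemma 5.3 with a number $A'>2$, and put $g_k=1+G_0s_k$. The integral of $\max_k|g_k|$ over the open set $\{x\in O\mid\max_k|g_k(x)|>1\}$ exceeds $A'-2$. Approximating it by a Riemann sum, we find finitely many disjoint closed cubes $R_i\subset O$, indices $k_1\le k_2\le\dots$ and numbers $a_i$ with
$$|a_i|\ge1,\qquad|g_{k_i}-a_i|\le\tfrac18\ \text{ on }R_i,\qquad\sum_i|a_i||R_i|>A'-2. \tag{11}$$
For small $\varepsilon>0$, the *cells* of $R_i$ are the cubes $y+\varepsilon Q\subset R_i$ with $y\in\varepsilon L\mathbb Z^d$.

The programme first writes $\phi$, a step which has margin $\frac12$. Then, for $i=1,2,\dots$, it erases what is left of $\phi$ down to $s_{k_i}$ and runs the copy with amplitude $a_i$ of the programme from Lemma 5.4 in each cell of $R_i$ in turn.

Consider a cell of $R_i$ while it is being processed, and let $\delta$ be the total state. Apart from the cell's own contribution, $1+G_0\delta$ differs there from $a_i$ by three terms:

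- The term $g_{k_i}-a_i$ has modulus at most $|a_i|/8$, by (11).
- The finished cells of $R_i$ contribute at most $|a_i|/8$, by (10).
- The earlier cubes lie at a positive distance from $R_i$. They contain $O(\varepsilon^{-d})$ cells, each contributing $O(\varepsilon^{d+1})$. The total is at most $|a_i|/8$ for small $\varepsilon$.

The copy has margin $|a_i|/2$, so a margin of at least $|a_i|/8\ge\frac18$ remains.

Finally, erase the rest of $\phi$ and all negative bumps. The output $\omega$ is nonnegative, and
$$\int\omega\,dx\to\tfrac12\|D\|_{L^1}L^{-d}\sum_i|a_i||R_i|\qquad\text{as }\varepsilon\to0.$$
By (11), this exceeds $A$ if $A'$ is large. ∎

Such an output can supply the external field for another copy of the same programme.

**Corollary 5.6.** *There are a programme with margin $\frac18$ and output $\omega\neq0$, a vector $y$ with $|y|>2\sqrt d$, and a real number $\kappa$ with $|\kappa|\ge2$, such that*
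$$|\kappa^{-1}G_0\omega-1|\le\tfrac1{16}\qquad\text{on }y+2Q.$$

*Proof.* Take $y$ far out on a ray on which $\mathcal K\ne0$. By homogeneity, $|\mathcal K(y+x)/\mathcal K(y)-1|\le\frac1{16}$ for $x\in3Q$. Apply Proposition 5.5 with $A=2/|\mathcal K(y)|$, and put $\kappa=\mathcal K(y)\int\omega$. The estimate follows from (F2) and $\omega\ge0$. ∎

## 6 Examples of nonuniqueness and instability

Fix the programme of Corollary 5.6, and let $N$ be its number of steps. Let $x_*$ be the centre of the ball $\mathcal B$ from (F4). For $j\ge j_0\ge3$, put
$$\ell_j=j^{-2},\qquad x_j=x_*+y\sum_{i>j}\ell_i,\qquad Q_j=x_j+\ell_jQ.$$
Since $\ell_j\le2\ell_{j+1}$ and $|y|>2\sqrt d$, these cubes are disjoint, and $Q_j\subset x_{j+1}+\ell_{j+1}(y+2Q)$. They lie in $\mathcal B$ if $j_0$ is large.

Let $\omega_j$ be the output of the copy with amplitude $\kappa^{-j}$ in $Q_j$. *Stage $j$* starts from the state $\omega_{j+1}$, runs this copy, and then erases $\omega_{j+1}$. It has $N+1$ steps and ends in the state $\omega_j$. The stages are performed in the order of decreasing $j$.

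By Corollary 5.6, $|G_0\omega_{j+1}-\kappa^{-j}|\le|\kappa|^{-j}/16$ on $Q_j$. So, whenever a bump $\phi$ is written in stage $j$ from the total state $\delta$,
$$\operatorname{sgn}\phi\cdot G_0\delta\ge\|\phi\|_*+|\kappa|^{-j}/16\qquad\text{on }\operatorname{supp}\phi.$$
All states of this stage have $L^2$-norm at most $C|\kappa|^{-j}\ell_j^{d/2}$. By (F4), we can thus fix $j_0$ so large that every writing step satisfies
$$\operatorname{sgn}\phi\cdot G(\delta+s\phi)\ge|\phi|\qquad\text{on }\operatorname{supp}\phi,\quad0\le s\le1. \tag{12}$$
The bumps of stage $j$ have $C^n$-norms $O(2^{-j}j^{2n})$. Hence $z_*:=\sum|\phi|$, summed over all bumps of all stages, belongs to $C_c^\infty(\Omega)$. Enlarging $j_0$, we also have $z_*\le1$.

**Theorem 6.1** (Nonuniqueness for smooth data). *In the setting of Section 5, assume (N), and let $H,\alpha,T>0$ be arbitrary. There are $b\in C^\infty([0,T]\times\bar\Omega;\mathbb R^d)$ and $w_{\rm D}\in C^\infty([0,T]\times\partial\Omega;\mathbb R^d)$ for which (6) has two solutions $(u,z)$ and $(\tilde u,\tilde z)$ of class $C^\infty([0,T]\times\bar\Omega)$ with*
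$$u(0)=\tilde u(0),\qquad z(0)=\tilde z(0)\equiv1,\qquad z(T)\ne\tilde z(T).$$

*Proof.* By rate independence, we may work on the time interval $[-2,1/j_0]$. We first construct all functions on $(-\infty,1/j_0]$, and modify them for negative times at the end.

*Step 1: the difference of the solutions.* Assign to stage $j$ the interval $[\frac1{j+1},\frac1j]$, and divide it equally among the $N+1$ steps. During the middle third of each step, let $\delta(t)$ pass from the old state to the new one by convex interpolation. For this and all later transitions, use rescalings of one smooth monotone function that is constant near its endpoints. Keep $\delta$ constant during the outer thirds, and put $\delta=0$ for $t\le0$.

The function $\delta1_{Q_j}$ is smooth, with space-time $C^n$-norm $O(2^{-j}j^{2n})$. Thus $\delta$ is smooth, and by (F4) so is
$$g:=G\delta-\delta.$$
On the time range $t\le1/(j-2)$, each $C^n$-norm of $g$ is $O(2^{-j}j^{C_n})$. Put $m_j:=\sup\{|g(t,x)|\mid t\le1/j,\ x\in\Omega\}$.

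*Step 2: the two solutions.* Outside the supports of the bumps, put $z=\tilde z=0$. Let $\phi$ be a bump, and let $\beta(t)$ rise from $0$ to $1$ in the middle third of its writing step. On $\operatorname{supp}\phi$, define
$$z_{\rm lead}=(1-\beta)|\phi|,\qquad z_{\rm trail}=(1-\beta)|\phi|+\operatorname{sgn}\phi\cdot\delta.$$
Set $(z,\tilde z)=(z_{\rm lead},z_{\rm trail})$ there if $\phi\ge0$, and $(z,\tilde z)=(z_{\rm trail},z_{\rm lead})$ if $\phi\le0$.

The trailing function equals $|\phi|$ until the writing step ends, and $|\delta|$ afterwards. Hence $z$ and $\tilde z$ are nonnegative and nonincreasing in time. They are smooth by the same summation as in Step 1. Moreover, $\tilde z-z=\delta$, and $z=\tilde z=z_*$ for $t\le0$.

*Step 3: a common load.* Any smooth $r$ is the residual of $z$ for the load $f=r+z-Gz-\pi$. The residual of $\tilde z$ for the same load is $r+g$. We must choose $r$ so that both satisfy (7).

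Let $\phi$ be a bump of stage $j$, and put $g_\phi=\operatorname{sgn}\phi\cdot g$. Let $\beta^-(t)$ fall from $1$ to $0$ in the first third of its writing step, and let $\beta^+(t)$ rise from $0$ to $1$ in the last third. Define
$$r_{\rm lead}=m_j\beta^--g_\phi\beta^+,\qquad r_{\rm trail}=r_{\rm lead}+g_\phi.$$
Put $r_\phi=r_{\rm lead}$ if $\phi\ge0$, and $r_\phi=r_{\rm trail}$ if $\phi\le0$. In both cases, the choice $r=r_\phi$ gives the leading and trailing functions the residuals $r_{\rm lead}$ and $r_{\rm trail}$.

By (12), $g_\phi\ge0$ on $\operatorname{supp}\phi$ throughout the writing step. The following table therefore verifies (7) on this support.

| Time | $z_{\rm lead}$ | $r_{\rm lead}$ | $z_{\rm trail}$ | $r_{\rm trail}$ |
|---|---|---|---|---|
| before the writing step | at rest | $m_j\ge0$ | at rest | $m_j+g_\phi\ge0$ |
| first third | at rest | $m_j\beta^-\ge0$ | at rest | $m_j\beta^-+g_\phi\ge0$ |
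| middle third | nonincreasing | $0$ | at rest | $g_\phi\ge0$ |
| last third | zero | no condition | at rest | $(1-\beta^+)g_\phi\ge0$ |
| afterwards | zero | no condition | nonincreasing | $0$ |

To glue these residuals, fix nonnegative cut-offs with disjoint supports in $Q$, one for each bump of the programme and equal to $1$ on its support. Let $\chi_\phi$ be their rescalings to $Q_j$. Let $\vartheta_j(t)$ fall from $1$ to $0$ on $[\frac1{j-1},\frac1{j-2}]$, and define
$$r=\sum_{j\ge j_0}\vartheta_j(t)\sum_{\phi\text{ in stage }j}\chi_\phi(x)\,r_\phi(t,x).$$
By Step 1, the $j$-th term has $C^n$-norm $O(2^{-j}j^{C_n'})$, so $r$ is smooth. The factor $\vartheta_j$ does not affect (7), because both solutions vanish on $Q_j$ for $t\ge1/(j-1)$. Outside the supports of the bumps, (7) is void.

*Step 4: the initial state.* For $t\le0$ we have $g=0$, so $r$ is nonnegative and independent of time. We now redefine the functions there. On $[-2,-1]$, take $r=0$ and let $z=\tilde z$ decrease from $1$ to $z_*$. On $[-1,0]$, keep $z=\tilde z=z_*$ and let $r$ increase from $0$ to $r(0)$. Smoothness and (7) are preserved.

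The load $f=r+z-Gz-\pi$ is smooth by (F4), and (8) realizes it by smooth $b$ and $w_{\rm D}$. Put $u=v+u_z$ and $\tilde u=v+u_{\tilde z}$. At the final time, $\tilde z-z=\omega_{j_0}\ne0$. ∎

The scheme (4) has a unique response also for this model. There the same mechanism appears as extreme sensitivity to the parameter.

**Theorem 6.2** (Exponential sensitivity). *Under the assumptions of Theorem 6.1, there are positive constants $c,C_0,C_1,\dots$ and a nonzero $\omega_*\in C_c^\infty(\Omega)$ with the following property. For every sufficiently large $K$, there are smooth loads, a smooth $z^0$ with values in $[0,1]$, and a smooth threshold $\tilde\alpha>0$ such that*
$$\|\tilde\alpha-\alpha\|_{C^n(\bar\Omega)}\le C_ne^{-cK}\quad\text{for all }n,\qquad\tilde z^K-z^K=\omega_*.$$
*Here $z^k$ and $\tilde z^k$ are the responses of (4), with $Z=L^2(\Omega)$, to the thresholds $\alpha$ and $\tilde\alpha$.*

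*Proof.* Let $J=j_0-1+\lfloor K/(N+1)\rfloor$. Perform stages $J,\dots,j_0$ with $\omega_{J+1}$ omitted, one step per time level, and fill the remaining levels with trivial erasing steps. Denote the states by $\delta^k$.

Fix a cut-off in $Q$ equal to $1$ on the supports of all bumps of the programme. Let $p$ be $\kappa^{-J}$ times its rescaling to $Q_J$, and put $\tilde\alpha=\alpha+\eta p$. Then $\|p\|_{C^n}=O(2^{-J}J^{2n})$, which gives the required bound. In stage $J$, the function $p$ replaces the field of $\omega_{J+1}$, and it vanishes on the other cubes. As in (12), we thus have
$$\operatorname{sgn}\phi\cdot(G\delta^{k-1}+p)\ge|\phi|\qquad\text{on }\operatorname{supp}\phi \tag{13}$$
whenever $\phi$ is written at level $k$.

Let $z^0=\sum|\phi|$, summed over these stages. We show inductively that the loads can be chosen so that $z^k$ and $\tilde z^k$ are the functions from Step 2 above, taken at the ends of the steps. The two arguments of the projection in (4) differ by $G\delta^{k-1}+p$, and either one can be prescribed through $f^k$. On the support of a bump $\phi$, we prescribe them as follows:

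- Before it is written, make both arguments at least $|\phi|$. Both responses stay at $|\phi|$.
- When it is written, make the leading argument zero. The leading response drops to zero, and by (13) the trailing one stays at $|\phi|$.
- Afterwards, make the trailing argument equal to $\operatorname{sgn}\phi\cdot\delta^k$. This value lies in $[0,|\delta^{k-1}|]$, so the projection leaves it unchanged.

The cut-offs $\chi_\phi$ combine these choices into a smooth $f^k$, which is realized by (8). Hence $\tilde z^k-z^k=\delta^k$ for all $k$, and the claim holds with $\omega_*=\omega_{j_0}$. ∎

**Remark 6.3** (Role of the assumptions). As long as two solutions stay positive, (7) gives for their difference
$$\frac{d}{dt}\,\tfrac12\langle(I-G)\delta,\delta\rangle=\langle\tilde r,\dot z\rangle+\langle r,\dot{\tilde z}\rangle\le0.$$
Thus branching cannot occur before $z$ runs out somewhere. If (N) fails, $G_0$ is a multiple of the identity. The flow rule on $\mathbb R^d$ then decouples into uniquely solvable scalar problems. We make no claim for bounded bodies in that case.

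## Concluding remarks

For every fixed dimension, the Lipschitz property proved in [1] holds for the systems (3) uniformly in the time step. Under simultaneous refinement in space and time, no subexponential bound follows from uniform convexity, or from any fixed smallness of the coupling. In the mechanical model (6) under (N), the continuous solution map need not even be single-valued on smooth data. An implicit programming approach to the continuous problem therefore needs further structure.

Our mechanical examples use the scale invariance of bulk elasticity. They do not cover models with viscosity or a gradient term for $z$, and in particular they do not concern the specific adhesive contact problem computed in [1]. We have not optimized the constants $38$ and $\frac15$ in (2).
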